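# A Distributed Accelerated Algorithm for Nonconvex Empirical Risk Minimization with Nonsmooth Regularization and Arbitrary Solution Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a distributed algorithm for empirical risk minimization with a smooth, possibly nonconvex loss and any convex regularizer. Under strong convexity with respect to the solution set, Lee, Lim, and Wright bound the number of communication rounds by a quantity at least linear in the condition number $\kappa$. We reduce the bound to $O(\sqrt\kappa\log(1/\epsilon))$ under their hypothesis. Our main result is that this rate persists, up to a factor $\log^5\kappa$, when the solution set is an arbitrary closed set, so that the nearest solution may jump along the trajectory. Their $O(1/\epsilon)$ bound for convex objectives becomes $\tilde O(1/\sqrt\epsilon)$ under a condition weaker than convexity. The algorithm is randomized and uses only gradients of the loss and the proximal map of the regularizer.

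## 1 Introduction

This paper concerns the communication that $K$ machines need to solve
$$\min_{w\in\mathbb R^d}\ F(w):=f(X^Tw)+g(w).\tag{1}$$
The columns of $X=[X_1,\dots,X_K]$ are data points, only machine $k$ holds $X_k$, and $f(X^Tw)=\sum_kf_k(X_k^Tw)$. The loss $f$ has an $L$-Lipschitz gradient and may be nonconvex. The regularizer $g$ is closed, proper, convex, and known to every machine. The solution set $\Omega$ is assumed nonempty, and $F^*$ is the optimal value.

Lee, Lim, and Wright [14] solve (1) by a distributed proximal LBFGS method. The linear rate in their main theorem rests on the following condition with $\mu>0$.

**Assumption 1.** There is $\mu\ge0$ such that each $w\in\operatorname{dom}g$ has a nearest point $P(w)$ in $\Omega$ satisfying, for all $a\in[0,1]$,
$$F(aw+(1-a)P(w))\le aF(w)+(1-a)F^*-\frac{\mu a(1-a)}2\|w-P(w)\|^2.\tag{2}$$

In [14] the projection is taken to be single-valued, which by Motzkin's theorem means that $\Omega$ is convex. Assumption 1 also admits nonconvex $\Omega$, the usual situation in overparametrized models [10, 16]. Every convex $F$ satisfies it with $\mu=0$.

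Let $\kappa$ be the ratio of the smoothness constant to $\mu$. The bound in [14] is at least of order $\kappa\log(1/\epsilon)$ rounds of $O(d)$ communication when $\mu>0$, and of order $1/\epsilon$ for convex $F$. For convex losses, accelerated methods replace $\kappa$ and $1/\epsilon$ by their square roots [18]. For nonconvex objectives, the accelerated results we know either compare all iterates with one fixed solution, or require $g=0$ and a solution set of special shape.

We obtain the square roots for every convex $g$ and every $\Omega$. For convex $\Omega$, it suffices to apply randomized momentum to the Moreau envelope of $F$. That argument needs $I-P$ to be monotone, which fails otherwise. The difficulty is that a proximal step uses a subgradient at its end point, whose nearest solution can be far from that of its starting point.

For general $\Omega$ we therefore follow a continuous flow, in which each subgradient acts at the point where it is taken. A multilevel estimator tracks the flow almost without bias, at polylogarithmic cost per unit time. Its noise may push the iterate outside $\operatorname{dom}g$. Our main technical contribution is a way to restart the flow so that the resulting energy gain is only quadratic in the noise.

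Section 2 describes the algorithm and Section 3 bounds its communication. Section 4 reviews earlier work, and Section 5 concludes. Proofs are in the appendix.

### Notation

- $\tilde f(w):=f(X^Tw)$, and $\ell>0$ is a known Lipschitz constant of $\nabla\tilde f$, such as $\|X^TX\|L$. We set $\kappa:=\max\{1,\ell/\mu\}$.
- $\partial F:=\nabla\tilde f+\partial g$ and $T_\lambda(y):=\operatorname{prox}_{\lambda g}(y-\lambda\nabla\tilde f(y))$.
- $\varphi(w):=\frac12\operatorname{dist}(w,\Omega)^2$. Outside $\operatorname{dom}g$, $P(w)$ is any nearest solution.
- $A\ge8$, $B\ge1$, and $\alpha_*\le1/32$ are absolute constants, fixed in this order in the proofs. The letter $C$ denotes absolute constants that do not depend on these three.

## 2 Algorithm

A main iteration starts from a position $x=w_r$ with velocity $v=0$, performs a number of *momentum steps* on $(x,v)$, and keeps the best point found. It has one parameter $\alpha\in(0,\alpha_*]$, from which we define
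$$h:=\frac1{4\ell},\qquad\Lambda:=\lceil4\log_2(1/\alpha)\rceil,\qquad b:=\frac1{A\Lambda^2},\qquad\nu:=he^{-\Lambda}.$$
Thus $e^{-\Lambda}\le2^{-\Lambda}\le\alpha^4$ and $\Lambda b\le1/8$.

### 2.1 Communication Cost

As in [14], a *round* is one allreduce of a vector of length $O(d)$. It suffices to evaluate $\nabla\tilde f(y)=\sum_kX_k\nabla f_k(X_k^Ty)$, and hence $T_\lambda(y)$. An objective value costs one scalar allreduce. The machines share a random seed, so they hold identical iterates.

### 2.2 The Reference Flow

Given $x\in\operatorname{dom}g$ and $v\in\mathbb R^d$, put $u:=x-v$ and consider
$$x(t)=u+(1+t)v(t),\qquad\dot v(t)=-c(t)\xi(t),\qquad\xi(t)\in\partial F(x(t)),\qquad v(0)=v.\tag{3}$$

To define the weight $c$, let $S\in[0,b]$ be a random variable with distribution function $\rho(t):=e^{-\Lambda(1-t/b)}$ on $[0,b]$. It has an atom of mass $e^{-\Lambda}$ at zero. Let $\tau_\infty$ be an independent exponential variable of rate $\Lambda$, and set
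$$c(t):=he^{\Lambda t}\Pr(S\le t<S+b+\tau_\infty)=h\,\mathbb E\big[e^{\Lambda\min\{t,S+b\}}\mathbf 1_{S\le t}\big].\tag{4}$$
This function is Lipschitz and nondecreasing, with $c(0)=\nu$ and $c\le2h$. It equals $he^{\Lambda t}\rho(t)$ on $[0,b]$, satisfies $\dot c\le\Lambda c$ on $(b,2b)$, and is constant afterwards.

The exponential ramp on $[0,b]$ lets the flow recover from a noisy start. The small further growth compensates, on average, for the force that is missed during the next ramp.

### 2.3 Estimating the Flow

Draw $\tau$ from the law of $\tau_\infty$ conditioned on $\tau_\infty\le1$. Algorithm 1 approximates $v(\tau)$.

> **Algorithm 1: A sweep with $m$ cells**
> 1. Set $z_0=v$ and $\delta=\tau/m$.
> 2. For $i=1,\dots,m$, draw $t$ uniformly from $[(i-1)\delta,i\delta]$ and use one round to compute
> $$z_i=\frac{T_{\delta(1+t)c(t)}\big(u+(1+t)z_{i-1}\big)-u}{1+t}.$$
> 3. Return $z_m$.

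Let $Y_j$ and $Y'_j$ be outputs of sweeps with $2^j\lceil\tau/b^2\rceil$ cells. Let $I_j\in\{0,1\}$ have mean $2^{-j}$, and take all these variables independent given $\tau$. We use the estimate
$$\hat v:=Y_0+\sum_{j=1}^\Lambda2^jI_j\,(Y_j-Y'_{j-1}),\tag{5}$$
running the sweeps of the $j$th term only when $I_j=1$.

### 2.4 Momentum Steps

**General step.** Draw $\tau$ and compute $\hat v$. With $\sigma:=\tau+b$ and $\beta:=1-8\alpha\sigma$, set
$$y=u+(1+\sigma)\hat v,\qquad x^+=T_\nu(y),\qquad\bar v=\frac{x^+-u}{1+\sigma},\qquad v^+=\beta\bar v.\tag{6}$$

**Step for convex $\Omega$.** Let $\lambda=h/2$. Draw $\tau$ exponential with mean one, and independently draw $J\ge1$ with $\Pr(J\ge j)=2^{1-j}$. Put $p_0=y=x+\tau v$ and $p_j=\operatorname{prox}_{\lambda g}(y-\lambda\nabla\tilde f(p_{j-1}))$. Then set
$$s=\frac15\sum_{j=1}^J2^{j-1}(p_{j-1}-p_j),\qquad x^+=y-s,\qquad v^+=(1-8\alpha)(v-s).\tag{7}$$

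> **Algorithm 2: Distributed accelerated method for (1)**
>
> Given $w_0\in\operatorname{dom}g$ and $\alpha_0,\alpha_1,\ldots\in(0,\alpha_*]$, repeat for $r=0,1,\dots$
> 1. Set $\alpha=\alpha_r$ and $(x,v)=(w_r,0)$.
> 2. Set $N=\lceil B\Lambda/\alpha\rceil$ for step (6), or $N=\lceil B/\alpha\rceil$ for step (7).
> 3. Repeat $N$ times: record $T_h(x)$, then perform a momentum step.
> 4. Let $w_{r+1}$ be the point of least objective value among $w_r$ and the recorded points.

The analysis allows $w_{r+1}$ to be replaced by any point with a smaller objective value, such as the result of LBFGS iterations from [14].

### 2.5 Cost Analysis

Given $\tau$, the estimate (5) costs $\lceil\tau/b^2\rceil(1+3\Lambda/2)$ rounds on average. Since $\mathbb E\tau\le1/\Lambda$, step (6) costs $O(\Lambda^4)$ rounds on average. Step (7) costs $\mathbb EJ=2$. The expected number of rounds in a main iteration is therefore
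$$O\big(\alpha^{-1}\log^5(1/\alpha)\big)\ \text{ with (6)},\qquad O(\alpha^{-1})\ \text{ with (7)}.\tag{8}$$
In each round a machine computes one local gradient and one proximal map. Beyond its data, it stores a constant number of vectors.

## 3 Communication Complexity

Assumption 1 holds throughout this section. In the lemmas we shift $F$ so that $F^*=0$. For the flow (3), define
$$\mathcal K(t):=\tfrac12\|v(t)\|^2,\qquad D(t):=\int_0^t(1+s)\|\dot v(s)\|^2ds,$$
$$\tilde D(t):=D(t+2b)-D(t),\qquad U(t):=\mathbb E_S\,F(x(t+b+S)).$$

We measure the state $(x,v)$ by
$$\mathcal E:=\tfrac12\|v\|^2+h\,\mathbb E_SF(x(S)),\qquad W:=\varphi(x)-\varphi(x-v),$$
$$V:=W+8\alpha\varphi(x),\qquad\Phi:=\mathcal E+\alpha V.$$
The energy $\mathcal E$ averages $F$ over the near future of the flow. Unlike $F(x)$, this average is stable under noise. A superscript $+$ denotes a quantity at $(x^+,v^+)$.

Because
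$$\alpha|W|\le\alpha\|v\|\operatorname{dist}(x,\Omega)+\tfrac\alpha2\|v\|^2\le\tfrac14\|v\|^2+4\alpha^2\varphi(x),$$
we have
$$\Phi\ge\tfrac12\mathcal E+4\alpha^2\varphi(x).\tag{9}$$

We begin with the exact flow.

**Lemma 3.1.** The flow (3) has the following properties.

1. The function $H(t):=\mathcal K(t)+c(t)F(x(t))+D(t)$ is at most $2\mathcal E$ for $t\ge0$ and at least $\mathcal E$ for $t\ge b$. Moreover, $hF(T_h(x))\le C\mathcal E$, and $\mathcal E\le hF(x)$ when $v=0$.
2. For $\tau$ drawn as in Section 2.3,
$$\mathbb E\Big[\mathcal K(\tau)+hU(\tau)+\tfrac12D(\tau)+\frac{\tilde D(\tau)}{8\Lambda b}\Big]\le(1+\alpha^2)\mathcal E.$$
3. For every $\tau\in[0,1]$,
$$\frac{\varphi(x(\tau))-\varphi(u)}{1+\tau}\le W+4\tau\mathcal K(\tau)+3D(\tau)-(\tau-b)\mathcal E.$$

The error of the estimator is small relative to the dissipation $D$, whatever the regularizer.

**Lemma 3.2.** Given $\tau$, the error $\eta:=\hat v-v(\tau)$ satisfies
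$$\mathbb E\|\eta\|^2\le C\Lambda b^2D(\tau),\qquad\|\mathbb E\eta\|\le C\alpha^2\sqrt{\mathcal E}.$$

The next lemma is the central estimate. It is deterministic and bounds the cost of restarting the flow from an inexact state.

**Lemma 3.3.** Fix $\tau\in[0,1]$ and any $\hat v=v(\tau)+\eta$, and let $Z:=(\|\eta\|^2+b\tilde D(\tau)+\alpha^2\Phi)^{1/2}$. Then (6) gives
$$\mathcal E^+\le\tfrac{\beta^2}2\|\hat v\|^2+hU(\tau)+C\frac\Lambda bZ^2\tag{10}$$
and
$$V^+\le V+9\sigma\mathcal K(\tau)+4D(\tau)+(1+8\alpha)\big[\langle x(\tau)-P(x(\tau)),\eta\rangle-(\tau-b)\mathcal E\big]+CZ^2.\tag{11}$$

Together, these lemmas bound the effect of one momentum step.

**Lemma 3.4.** If $A$ is large enough, step (6) satisfies
$$\mathbb E\Phi^+\le(1+CA\Lambda^3\alpha^2)\Phi-\frac\alpha{2\Lambda}\mathcal E.$$

**Lemma 3.5.** Let $\Omega$ be convex. With $\lambda=h/2$ and $M(y):=\min_p\{F(p)+\|p-y\|^2/(2\lambda)\}$, redefine $\mathcal E:=\frac12\|v\|^2+\frac\lambda5M(x)$. Then $hF(T_h(x))\le10\mathcal E$, and $\mathcal E\le hF(x)$ when $v=0$. Step (7) satisfies $\mathbb E\Phi^+\le\Phi-\alpha\mathcal E$.

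We can now state the main result.

**Theorem 3.6.** Suppose that Assumption 1 holds, with no further condition on $f$, $g$, or $\Omega$. Let $\Delta_r:=F(w_r)-F^*$. Algorithm 2 with step (6) satisfies
$$\mathbb E[\Delta_{r+1}\mid w_r]\le\tfrac14\big(\Delta_r+\ell\alpha_r^2\varphi(w_r)\big).\tag{12}$$
For $0<\epsilon\le\Delta_0/2$, the following claims hold.

- If $\mu>0$ and $\alpha_r=\alpha_*/\sqrt\kappa$, then $\mathbb E[\Delta_{r+1}\mid w_r]\le\Delta_r/2$. We reach $\mathbb E\Delta_r\le\epsilon$ in an expected
$$O\Big(\sqrt\kappa\,\log^5(2\kappa)\,\log\frac{\Delta_0}\epsilon\Big)$$
rounds of $O(d)$ communication.
- If $\mu=0$ and $R_0:=\sup\{\operatorname{dist}(w,\Omega):F(w)\le F(w_0)\}$ is finite, take $\alpha_r=\alpha_*2^{-r/2}$ and let $\Gamma:=\Delta_0+\ell R_0^2$. Then $\mathbb E\Delta_r\le2^{-r}\Gamma$. We reach $\mathbb E\Delta_r\le\epsilon$ in an expected
$$O\Big(\sqrt{\Gamma/\epsilon}\,\log^5(\Gamma/\epsilon)\Big)$$
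rounds.
- If $\Omega$ is convex and step (7) is used, then (12) and both claims hold without the $\log^5$ factors.

By Markov's inequality, replacing $\epsilon$ by $p\epsilon$ gives accuracy $\epsilon$ with probability at least $1-p$.

Strongly convex quadratics satisfy Assumption 1. In high dimension, they force any method whose steps lie in the span of earlier gradients to use order $\sqrt\kappa\log(1/\epsilon)$ gradients [19, Theorem 2.1.13]. Arjevani and Shamir [2] prove the corresponding round bound for a wider class of methods that allows local solves. Our linear rate matches these bounds for convex $\Omega$, and is within $\log^5(2\kappa)$ of them in general.

## 4 Related Works

The analysis of [14] builds on Lee and Wright [15]. For smooth functions, (2) is the quasi-strong convexity of Necoara, Nesterov, and Glineur [18], whose accelerated rates assume convexity. The aiming condition of Liu et al. [16] is closely related. Aujol et al. [4] treat momentum with nonunique solutions for convex problems.

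Several papers accelerate nonconvex problems by comparing with a fixed solution. Hinder, Sidford, and Sohoni [13] and Wang and Wibisono [22] do so for smooth quasar-convex functions. Hermant et al. [12] allow a regularizer, but need a unique solution and a restriction on negative curvature. Martínez-Rubio [17] handles compact convex constraints through the Moreau envelope, and step (7) borrows this idea.

The closest results with a moving reference solution all have $g=0$. The discrete-time theorem of Gupta and Wojtowytsch [10] requires an affine solution set and negative curvature at most of order $\sqrt{\mu\ell}$. They identify the first restriction as a subject for future research. Hermant et al. [11] allow a convex solution set with $C^2$ boundary. Tyurin et al. [21] report a local result for curved solution sets under a weak convexity bound. Theorem 3.6 is global and needs none of these restrictions.

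Several of our tools come from elsewhere. The flow (3) is a time-varying version of the Hessian-damped dynamics of Alvarez et al. [1]. Exponential random times were used for acceleration in [8], and as a substitute for convexity in [22, 23]. Algorithm 1 adapts the randomized backward Euler method of [7]. The estimators (5) and (7) are multilevel Monte Carlo estimators [9, 20], which Asi et al. [3] applied to Moreau gradients. To our knowledge, the weight (4), the energy $\mathcal E$, and Lemma 3.3 are new.

## 5 Conclusions

Strong convexity toward the nearest solution suffices for accelerated communication complexity, for any convex regularizer and any solution set. Unlike the method of [14], ours is randomized and needs $\ell$ and, for the linear rate, a lower bound on $\mu$. We have not optimized its constants or tested it numerically, and we do not improve the stationarity bound of [14] for general nonconvex problems. We leave open whether the logarithmic factor is necessary for nonconvex $\Omega$.

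## A Proofs

We take $F^*=0$ and first collect some basic facts. Smoothness of $\tilde f$ and convexity of $g$ give, for $\xi\in\partial F(x)$,
$$F(w)\ge F(x)+\langle\xi,w-x\rangle-\tfrac\ell2\|w-x\|^2.\tag{13}$$
The point $T_\lambda(y)$ minimizes a $\lambda^{-1}$-strongly convex model that differs from $F+\|\cdot-y\|^2/(2\lambda)$ by at most $\frac\ell2\|\cdot-y\|^2$. Hence, for $\lambda\le1/\ell$ and all $w$,
$$\lambda F(T_\lambda(y))+\tfrac12\|T_\lambda(y)-w\|^2\le\lambda F(w)+\tfrac{1+\lambda\ell}2\|y-w\|^2.\tag{14}$$

Dividing (2) by $a$ and letting $a\to0$ gives the first inequality below. Bounding the left side of (2) by (13) and letting $a\to1$ gives the second:
$$F(w)\ge\mu\varphi(w),\qquad\langle\xi,w-P(w)\rangle\ge F(w)\quad\text{for }\xi\in\partial F(w).\tag{15}$$

Since $\varphi(w')\le\frac12\|w'-P(w)\|^2$,
$$\varphi(w')\le\varphi(w)+\langle w-P(w),w'-w\rangle+\tfrac12\|w'-w\|^2.\tag{16}$$
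For a base point $u$ and $s<t$, write $[s,t]_v:=(\varphi(u+tv)-\varphi(u+sv))/(t-s)$. The function $\varphi(u+tv)-\frac{t^2}2\|v\|^2$ is an infimum of affine functions of $t$, so it is concave. Comparing its secant slopes gives
$$[s',t']_v\le[s,t]_v+\tfrac12(s'-s+t'-t)\|v\|^2\qquad(s'\ge s,\ t'\ge t).\tag{17}$$

We use the following result from [5, Chapter III]. Let $G(t,x)$ be continuous, and Lipschitz in $x$ uniformly for bounded $t$. For $x(0)\in\operatorname{dom}g$, the inclusion $\dot x\in G(t,x)-\partial g(x)$ has a unique solution with locally square-integrable derivative. The function $g(x(t))$ is locally absolutely continuous, and for almost every $t$ its derivative is $\langle\zeta,\dot x\rangle$ for every $\zeta\in\partial g(x(t))$.

The flow (3) reads $\dot x=(x-u)/(1+t)-(1+t)c\,\xi$. It takes the form above after the time change $ds=(1+t)c(t)\,dt$.

### Proof of Lemma 3.1

Write $F_t:=F(x(t))$. The chain rule gives $\dot F_t=\langle\xi,v(t)\rangle-(1+t)c\|\xi\|^2$, while $\dot{\mathcal K}=-c\langle\xi,v(t)\rangle$. Therefore
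$$\dot{\mathcal K}+c\dot F_t+\dot D=0,\qquad\dot H=\dot c\,F_t\ge0.\tag{18}$$

*Part 1.* By definition, $\mathcal E=H(0)+h\int_0^bF_t\,\rho'(t)\,dt$. On $(0,b)$ we have $\dot c=he^{\Lambda t}\rho'+\Lambda c\ge h\rho'$, so $H(t)\ge H(b)\ge\mathcal E$ for $t\ge b$.

Set $\rho'=0$ beyond $b$. Since $cF_t\le H$, we have $\frac d{dt}(e^{-\Lambda t}H)\le h\rho'F_t$ on $(0,2b)$, and $H$ is constant afterwards. Thus $H\le e^{2\Lambda b}\mathcal E\le2\mathcal E$. In particular,
$$\|v(t)\|\le2\sqrt{\mathcal E},\qquad\|x(t)-x\|\le8\sqrt{\mathcal E},\qquad\alpha\operatorname{dist}(x(t),\Omega)\le C\sqrt\Phi\qquad(t\le2),\tag{19}$$
where the last bound uses (9).

Since $c(b)\ge h$, we have $hF_b\le2\mathcal E$. Then (14) with $w=x(b)$ yields $hF(T_h(x))\le C\mathcal E$.

Finally, $\frac d{dt}(H/c)=\dot c\,(cF_t-H)/c^2\le0$. If $v=0$, it follows that $F_t\le H(t)/c(t)\le F(x)$, so $\mathcal E\le hF(x)$.

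*Part 2.* We have $c|\dot F_t|\le\mathcal K+2\dot D$, which is integrable against $e^{-\Lambda t}$ by Part 1. By (4) and Fubini's theorem,
$$\int_0^\infty e^{-\Lambda t}c\,\dot F_t\,dt=h\,\mathbb E[F_{S+b+\tau_\infty}-F_S].$$
Integrating the first identity of (18) against $e^{-\Lambda t}$ therefore gives
$$\mathbb E[\mathcal K(\tau_\infty)+hU(\tau_\infty)+D(\tau_\infty)]=\mathcal E.$$
Also $\Pr(\tau_\infty+2b>t)\le e^{2\Lambda b}\Pr(\tau_\infty>t)$, so
$$\mathbb E\tilde D(\tau_\infty)\le(e^{2\Lambda b}-1)\,\mathbb ED(\tau_\infty)\le4\Lambda b\,\mathbb ED(\tau_\infty).$$
The expectation in Part 2 is thus at most $\mathcal E$ with $\tau_\infty$ in place of $\tau$. Its integrand is nonnegative, so conditioning on $\tau_\infty\le1$ costs a factor of at most $(1-e^{-\Lambda})^{-1}\le1+\alpha^2$.

*Part 3.* Let $\psi(t):=(\varphi(x(t))-\varphi(u))/(1+t)$, so that $\psi(0)=W$. Fix a time at which (3) holds and $\varphi(x(\cdot))$ is differentiable, and put $\pi=P(x(t))$. The function $\frac12\|x(\cdot)-\pi\|^2$ touches $\varphi(x(\cdot))$ from above at this time, so their derivatives agree. By (15),
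$$\tfrac d{dt}\varphi(x(t))=\langle x(t)-\pi,\,v(t)-(1+t)c\,\xi\rangle\le\langle x(t)-\pi,v(t)\rangle-(1+t)cF_t.$$
Inequality (16) with $w'=u$ gives $\langle x(t)-\pi,v(t)\rangle\le\psi+(1+t)\mathcal K$. Hence $\dot\psi\le\mathcal K-cF_t$ almost everywhere.

For $t\le\tau\le1$, the Cauchy–Schwarz inequality gives $\|v(t)-v(\tau)\|^2\le D(\tau)$, so $\mathcal K(t)\le2\mathcal K(\tau)+D(\tau)$. Part 1 gives $-cF_t\le\mathcal K(t)+D(t)-\mathcal E\mathbf 1_{t\ge b}$. Thus
$$\dot\psi\le4\mathcal K(\tau)+3D(\tau)-\mathcal E\mathbf 1_{t\ge b},$$
and integration over $[0,\tau]$ proves the claim. ∎

### Proof of Lemma 3.2

Consider one sweep. Let $e_i:=z_i-v(i\delta)$, and let $D_i$ be the integral of $\|\dot v\|^2$ over the $i$th cell. For the time $t$ drawn in that cell, put
$$a=z_{i-1}-v(t),\qquad a'=z_i-v(t),\qquad q=a+\delta\dot v(t),\qquad p=v(t)-v(i\delta).$$
The update can be written as
$$z_{i-1}-z_i=\delta c(t)\big(\nabla\tilde f(u+(1+t)z_{i-1})+\zeta\big),\qquad\zeta\in\partial g(u+(1+t)z_i).$$

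Subtract $-\delta\dot v(t)=\delta c(t)\xi(t)$ and take the inner product with $a'$. Monotonicity of $\partial g$ and the bound $\ell(1+t)c(t)\le1$ give $\langle q-a',a'\rangle\ge-\delta\|a\|\|a'\|$. Consequently,
$$\|a'\|\le\|q\|+\delta\|a\|,\qquad\|a'\|^2+\|q-a'\|^2\le\|q\|^2+2\delta\|a\|\|a'\|.$$
Since $e_i=a'+p$ and $2\langle a'-q,p\rangle\le\|a'-q\|^2+\|p\|^2$, we obtain
$$\|e_i\|^2\le\|q+p\|^2+\|p\|^2+2\delta\|a\|\|a'\|.$$

Now $q+p-e_{i-1}$ equals $\delta\dot v(t)$ minus its mean. It is independent of $e_{i-1}$ and has second moment at most $\delta D_i$. Moreover, $\|p\|^2\le\delta D_i$, and both $\mathbb E\|a\|^2$ and $\mathbb E\|a'\|^2$ are at most $C(\mathbb E\|e_{i-1}\|^2+\delta D_i)$. Therefore
$$\mathbb E\|e_i\|^2\le(1+C\delta)\,\mathbb E\|e_{i-1}\|^2+C\delta D_i.$$
As $e_0=0$ and $m\delta\le1$, we conclude that $\mathbb E\|e_m\|^2\le C\delta D(\tau)$.

Thus $\mathbb E\|Y_j-v(\tau)\|^2\le C2^{-j}b^2D(\tau)$. The expectations in (5) telescope to $\mathbb EY_\Lambda$, so
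$$\|\mathbb E\eta\|^2\le C2^{-\Lambda}b^2D(\tau)\le C\alpha^4\mathcal E.$$
Each of the $\Lambda+1$ independent terms in (5) has variance at most $Cb^2D(\tau)$. Adding the squared bias gives the bound on $\mathbb E\|\eta\|^2$. ∎

### Proof of Lemma 3.3

We again write $F_t=F(x(t))$ for the flow from $(x,v)$, continued beyond $\tau$. Note that $\alpha^2\mathcal E\le2Z^2$ by (9).

*Step 1: the proximal step is short.* For $t\in[\tau,\tau+2b]$,
$$\|\hat v-v(t)\|\le\|\eta\|+\big(2b\tilde D(\tau)\big)^{1/2}\le CZ.$$
In particular, $\|y-x(\sigma)\|\le CZ$. For $t\ge b/2$ we have $c(t)\ge he^{-\Lambda/2}$, so Lemma 3.1 gives
$$\nu F_t\le e^{-\Lambda/2}c(t)F_t\le2\alpha^2\mathcal E\le4Z^2.\tag{20}$$
Applying (14) with $w=x(\sigma)$ now yields
$$\nu F(x^+)\le CZ^2,\qquad\|x^+-x(\sigma)\|\le CZ,\qquad\|\bar v-v(t)\|\le CZ\quad(\tau\le t\le\tau+2b).\tag{21}$$

*Step 2: kinetic energy.* Take $w=x(\tau+b/2)$. Then $y-w=\frac b2\hat v+p$ with $\|p\|\le CZ$. Also $\nu\ell\|y-w\|^2\le C\alpha^4(\mathcal E+Z^2)\le CZ^2$. By (14) and (20),
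$$\|x^+-w\|^2\le\|y-w\|^2+CZ^2.$$
Expand the left side using $x^+-y=(1+\sigma)(\bar v-\hat v)$ and $\|\bar v-\hat v\|\le CZ$. This gives $b\langle\bar v-\hat v,\hat v\rangle\le CZ^2$, and hence
$$\|\bar v\|^2\le\|\hat v\|^2+CZ^2/b.\tag{22}$$

*Step 3: potential energy.* Let $x^+(s)=u^++(1+s)v^+(s)$ be the flow from $(x^+,v^+)$, where $u^+=u+(1+\sigma-\beta)\bar v$. Express the old flow in the same coordinates, as $x(\sigma+s)=u^++(1+s)q(s)$. Then
$$q(s)=v(\sigma+s)+\frac{\sigma\,(v(\sigma+s)-\bar v)-(1-\beta)\bar v}{1+s}.$$
For $s\in[0,b]$, the numerator has norm at most $CZ$ by (19) and (21). Also $\int_0^b\|\dot v(\sigma+s)\|ds\le Z$. The function $\theta(s):=\|\dot v(\sigma+s)\|+\|\dot q(s)\|$ therefore satisfies $\int_0^b\theta\le CZ$.

Put $e(s):=v^+(s)-q(s)$, so that $x^+(s)-x(\sigma+s)=(1+s)e(s)$ and $\|e(0)\|\le CZ$. Define
$$G(s):=\frac{c(s)}{1+s}\big(F(x^+(s))-F_{\sigma+s}\big).$$
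Apply (13) once at $x(\sigma+s)$ and once at $x^+(s)$. Using $c(s)\le c(\sigma+s)$, $\ell(1+s)c(s)\le1$, and $\dot v^+=\dot e+\dot q$, we get
$$-\|\dot v(\sigma+s)\|\|e\|-\tfrac12\|e\|^2\ \le\ G\ \le\ -\tfrac d{ds}\tfrac12\|e\|^2+\|\dot q\|\|e\|+\tfrac12\|e\|^2.$$

The left inequality bounds the negative part of $G$. Adding it to the right inequality shows that $G_+:=\max\{G,0\}$ satisfies
$$G_++\tfrac d{ds}\tfrac12\|e\|^2\le\theta\|e\|+\|e\|^2.$$
With $e_*:=\max_{[0,b]}\|e\|$, integration gives, for all $s\le b$,
$$\int_0^sG_++\tfrac12\|e(s)\|^2\le CZ^2+CZe_*+be_*^2.$$
Since $b\le1/8$, it follows that $e_*\le CZ$, and then that $\int_0^bG_+\le CZ^2$.

On $(0,b)$ we have $h\rho'=(\Lambda/b)h\rho\le(\Lambda/b)c$. Bounding the atom of $S$ by (21), we find
$$h\,\mathbb E_SF(x^+(S))-hU(\tau)\le\nu F(x^+)+\frac{2\Lambda}b\int_0^bG_+\le C\frac\Lambda bZ^2.$$
Together with (22), this proves (10).

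*Step 4: distance to $\Omega$.* Let $Q:=[0,1+\sigma]_{\bar v}$, so that $\varphi(x^+)=\varphi(x)-W+(1+\sigma)Q$. By (17),
$$W^+=\beta\,[1+\sigma-\beta,1+\sigma]_{\bar v}\le\beta Q+\sigma\|\bar v\|^2.$$
Because $\beta+8\alpha(1+\sigma)=1+8\alpha$, these relations give
$$V^+\le V+(1+8\alpha)(Q-W)+\sigma\|\bar v\|^2.\tag{23}$$

Inequality (14) with $w=P(y)$ gives $\varphi(x^+)\le(1+\nu\ell)\varphi(y)$. Here $\nu\ell\varphi(y)\le CZ^2$, by (19), $\nu\ell\le\alpha^4$, and $\|y-x(\sigma)\|\le CZ$. Using (17) and then (16),
$$\begin{aligned}Q&\le[0,1+\tau]_{\hat v}+\tfrac b2\|\hat v\|^2+CZ^2\\&\le\frac{\varphi(x(\tau))-\varphi(u)}{1+\tau}+\langle x(\tau)-P(x(\tau)),\eta\rangle+\tfrac b2\|\hat v\|^2+CZ^2.\end{aligned}$$
Both $\|\hat v\|^2$ and $\|\bar v\|^2$ are at most $4\mathcal K(\tau)+CZ^2$. Substituting these bounds and Part 3 of Lemma 3.1 into (23), with $1+8\alpha\le5/4$, proves (11). ∎

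### Proof of Lemma 3.4

Condition on $\tau$, expand $\|\hat v\|^2=\|v(\tau)+\eta\|^2$ in (10), and add $\alpha$ times (11). By Lemma 3.2 and (19), the terms linear in $\eta$ have expectation at most $C\alpha^2\Phi$. Since $\beta^2\le1-12\alpha\sigma$, the total coefficient of $\mathcal K(\tau)$ is at most one. Thus
$$\mathbb E[\Phi^+\mid\tau]\le\alpha V+\mathcal K(\tau)+hU(\tau)+4\alpha D(\tau)+C\frac\Lambda b\,\mathbb E[Z^2\mid\tau]-\alpha(1+8\alpha)(\tau-b)\mathcal E.$$

Lemma 3.2 and the identity $\Lambda^2b=1/A$ give
$$\frac\Lambda b\,\mathbb E[Z^2\mid\tau]\le\frac CAD(\tau)+\frac{\tilde D(\tau)}{A\Lambda b}+A\Lambda^3\alpha^2\Phi.$$
As $4\alpha\le1/8$, we can fix $A$ so that the total coefficients of $D(\tau)$ and $\tilde D(\tau)$ are at most $1/2$ and $1/(8\Lambda b)$.

Now average over $\tau$ and apply Part 2 of Lemma 3.1. The claim follows from (9) and
$$\mathbb E\tau-b=\frac1\Lambda-\frac1{e^\Lambda-1}-b\ge\frac1{2\Lambda}.\qquad∎$$

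### Proof of Lemma 3.5

The function $F+\frac\ell2\|\cdot\|^2$ is convex and $\lambda\ell=1/8$. Hence the minimizer $p$ defining $M(y)$ is unique, and $M$ is continuously differentiable with $\xi:=\nabla M(y)=(y-p)/\lambda\in\partial F(p)$ [6]. Using $p$ as a trial point gives
$$M(y-s)\le M(y)-\langle\xi,s\rangle+\|s\|^2/(2\lambda).\tag{24}$$
By (14), $F(T_h(x))\le M(x)\le F(x)$. This proves the first two claims.

The map $p_{j-1}\mapsto p_j$ is a $\frac18$-contraction with fixed point $p$, so $\mathbb E[s\mid y]=\frac\lambda5\xi$. The terms with $j\ge2$ in (7) have total norm at most
$$\tfrac15\sum_{j\ge2}4^{1-j}\cdot\tfrac98\|y-p\|=\tfrac38\big\|\tfrac\lambda5\xi\big\|.$$
Put $D:=\mathbb E\|\frac\lambda5\xi\|^2$ and $\mathcal K:=\frac12\mathbb E\|v-s\|^2$. Then $\mathbb E\|s\|^2\le\frac54D$ and $\|v\|^2\le4\mathcal K+\frac52D$.

Integration by parts against $e^{-\tau}$ gives $\mathbb E\langle\xi,v\rangle=\mathbb EM(y)-M(x)$. Therefore
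$$\mathcal K+\tfrac\lambda5\,\mathbb EM(y)=\mathcal E+\tfrac12\mathbb E\|s\|^2.\tag{25}$$
Combining (24) and (25), we obtain
$$\mathbb E\mathcal E^+\le\mathcal E-\tfrac14D-8\alpha\mathcal K.\tag{26}$$

Since $\Omega$ is convex, $I-P$ is monotone. With (15), this gives
$$\langle\xi,y-P(y)\rangle\ge\langle\xi,p-P(p)\rangle\ge F(p)=M(y)-\tfrac\lambda2\|\xi\|^2.$$
By (16) and (25), the quantity $G:=\mathbb E[\varphi(x^+)-\varphi(y)]$ is then at most $\mathcal K-\mathcal E+\frac52D$.

Apply (17) along $v$ with base point $x-v$, and along $v-s$ with base point $y-v$. This yields
$$\mathbb EW^+\le(1-8\alpha)\big(W+\|v\|^2+G+8\alpha\mathcal K\big),\qquad\mathbb E\varphi(x^+)\le\varphi(x)+W+\tfrac32\|v\|^2+G.$$
Hence
$$\mathbb EV^+\le V+G+\tfrac32\|v\|^2+\mathcal K\le V-\mathcal E+8\mathcal K+7D.$$
Adding $\alpha$ times this inequality to (26) finishes the proof, because $7\alpha\le1/4$. ∎

### Proof of Theorem 3.6

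Condition on $w_r$. Let $\mathcal E_i$ and $\Phi_i$ be the values after $i$ momentum steps. Since the initial velocity is zero,
$$\Phi_0\le h\Delta_r+8\alpha^2\varphi(w_r)=h\big(\Delta_r+32\ell\alpha^2\varphi(w_r)\big).$$

For step (6), let $\gamma:=CA\Lambda^3\alpha^2$ be the quantity in Lemma 3.4. Then $N\gamma\le CAB\Lambda^4\alpha$, which tends to zero with $\alpha$. For any $B$ we can therefore choose $\alpha_*$ so that $(1+\gamma)^N\le2$ whenever $\alpha\le\alpha_*$.

Divide the inequality of Lemma 3.4 at step $i$ by $(1+\gamma)^{i+1}$, sum over $i$, and use $\Phi_N\ge0$. The result is
$$\frac1N\sum_{i<N}\mathbb E\mathcal E_i\le\frac{4\Lambda}{\alpha N}\Phi_0\le\frac4B\Phi_0.$$
For step (7), Lemma 3.5 gives the same final bound.

The point recorded at step $i$ has objective value at most $C\mathcal E_i/h$. Thus
$$\mathbb E[\Delta_{r+1}\mid w_r]\le\frac CB\big(\Delta_r+32\ell\alpha^2\varphi(w_r)\big),$$
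and a large enough $B$ gives (12).

If $\mu>0$, then $\ell\alpha_r^2\le\mu$, and (15) turns (12) into $\mathbb E[\Delta_{r+1}\mid w_r]\le\Delta_r/2$. So $\lceil\log_2(\Delta_0/\epsilon)\rceil$ main iterations suffice.

If $\mu=0$, then $F(w_r)\le F(w_0)$ implies $\varphi(w_r)\le R_0^2$. Hence $\mathbb E\Delta_{r+1}\le\frac14(\mathbb E\Delta_r+2^{-r}\Gamma)$, and induction gives $\mathbb E\Delta_r\le2^{-r}\Gamma$. So $\lceil\log_2(\Gamma/\epsilon)\rceil$ main iterations suffice.

Summing the costs (8) over these iterations proves all three claims. ∎
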